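\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}(\mathcal{X})}
\newcommand{\T}{\mathcal{T}_N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Llin}{\Lambda_{\mathrm{lin}}}
\newcommand{\dee}{\,\mathrm{d}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Parallel tempering on the optimal path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel tempering (PT) moves samples from a reference distribution $\pi_0$ to a target $\pi_1$ by swapping states along an annealing path. For smooth paths that satisfy an exponential moment condition, the round trip rate of non-reversible PT is known to converge to $(2+2\Lambda)^{-1}$, where $\Lambda$ is the global communication barrier of the path. Paths with a small barrier have been sought numerically within parametric families. This paper first proves the limit theorem for every annealing path, with no smoothness or moment condition, and identifies $\Lambda$ as the length of the path in an explicit metric. We then optimize over all paths. For every reference and target, the barrier is minimized by $\pi_t\propto\max\{(1-t)\pi_0,t\pi_1\}$, uniquely up to reparametrization. This path is also exactly optimal for every finite number of chains: any sequence of intermediate distributions can be replaced by one on this path without increasing a single swap rejection rate. Finally, we determine the best round trip rate with $N+1$ chains up to an error $O(N^{-2}\log N)$, uniformly in the reference and target.
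\end{abstract}

\section{Introduction}

Markov chain Monte Carlo methods that rely on local moves are easily trapped by a multimodal target. Parallel tempering (PT) \citep{geyer1991} deals with this by joining the target density $\pi_1$ to a tractable reference density $\pi_0$ through an \emph{annealing path} $\pi_t$, $t\in[0,1]$. One chain runs at each of $N+1$ points of the path, and neighbouring chains propose to swap their states. The fewer swaps are rejected, the more often a sample from the reference reaches the target.

\citet{syed2021} quantified how this depends on the path. Their main theorem concerns paths whose log-density is piecewise twice continuously differentiable in $t$, with derivatives that satisfy a third moment condition and an exponential moment condition. It states that the round trip rate of non-reversible PT converges to $(2+2\Lambda)^{-1}$ as the discretization is refined, for a constant $\Lambda$ called the \emph{global communication barrier}. They then posed the problem of maximizing the round trip rate over the path and its discretization, and treated it by gradient descent on a surrogate objective over a family of splines. This leaves two questions. Which paths have a communication barrier, and which path is the best one?

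In this work we answer both. Theorem~\ref{thm:barrier} shows that the limit exists for every annealing path, and that the limiting round trip rate is positive exactly when the path has finite length in total variation. The barrier is the length of the path in a metric $D$, which is given by a one-dimensional integral.

The best path is the \emph{max path}
\begin{equation}\label{eq:maxpath}
\pi^\vee_t(x)\propto\max\{(1-t)\pi_0(x),\,t\,\pi_1(x)\}.
\end{equation}
Theorem~\ref{thm:ladder} shows that for any $N$ and any intermediate distributions, some discretization of the max path does at least as well on all $N$ rejection rates at once. Theorem~\ref{thm:geodesic} shows that the max path is the unique minimizer of the barrier, with minimum $D(\pi_0,\pi_1)$. These results hold on any state space, for any pair of positive densities. Like the theorem of \citet{syed2021}, they concern communication between chains and not the cost of exploration within a chain; see Section~\ref{sec:discussion}.

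\medskip\noindent\textbf{Literature review}\quad
The barrier was introduced by \citet{syed2022} for the linear path $\pi_t\propto\pi_0^{1-t}\pi_1^t$, and extended to nonlinear paths by \citet{syed2021}; see also \citet{syedthesis}. \citet{surjanovic2024} relate the barrier of the linear path to uniform ergodicity and give bounds on it in terms of total variation. \citet{surjanovic2022} reduce it by tuning the reference. \citet{zhang2025} reduce it by adding transport maps to the swap move, and prove a corresponding limit theorem under regularity conditions. Here the reference and the swap move are fixed, and the path is unrestricted.

The closest precedent for an exact optimum is that of \citet{gelman1998}, who found the path of distributions that minimizes the variance of path sampling. Their criterion is quadratic in the score and leads to the Fisher geometry. The barrier is an $L^1$ quantity, and its optimizer is different. The curve \eqref{eq:maxpath} is not itself new. Up to reparametrization it is a limit of the power mean paths, or $q$-paths, of \citet{masrani2021}; related paths were used for PT by \citet{whitfield2002}. In logarithmic coordinates it is a tropical line segment in the sense of \citet{develin2004}, and we use their tropical convex hull in one of our proofs. To our knowledge, its optimality for PT has not been observed before.

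\section{Background}\label{sec:background}

Let $\X$ be a space with a $\sigma$-finite measure $\mathrm{d}x$, and let $\PP$ be the set of strictly positive probability densities on $\X$. Equalities between densities are understood almost everywhere. We write $p(A)=\int_A p$, $\|f\|=\int|f|$, and $\TV(p,q)=\frac12\|p-q\|$. A \emph{schedule} is a sequence $\T=(t_n)_{n=0}^N$ with $0=t_0\le\dots\le t_N=1$, and its mesh is $\|\T\|=\max_n(t_{n+1}-t_n)$.

\paragraph{Communication}
PT targets the product of $\pi_{t_0},\dots,\pi_{t_N}$. It alternates local moves within each chain with Metropolis swaps between neighbouring chains. In non-reversible PT \citep{okabe2001}, the even and the odd pairs of neighbours take turns. At stationarity, a swap between chains with densities $p$ and $q$ is rejected with probability
\begin{equation}\label{eq:r}
r(p,q)=1-\iint\min\{p(x)q(y),p(y)q(x)\}\dee x\dee y
=\frac12\iint|p(x)q(y)-p(y)q(x)|\dee x\dee y .
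\end{equation}
Since the densities are positive, $r(p,q)<1$.

\paragraph{Round trips}
A round trip is a passage from the reference chain to the target chain and back. Under stationarity and efficient local exploration (which holds, for example, when the local moves are independent draws), round trips occur at rate
\begin{equation}\label{eq:tau}
\tau(\T)=\Big(2+2\sum_{n=0}^{N-1}\frac{r_n}{1-r_n}\Big)^{-1},\qquad r_n=r(\pi_{t_n},\pi_{t_{n+1}})
\end{equation}
\citep{syed2022,syed2021}. Throughout, ``round trip rate'' means the quantity \eqref{eq:tau}.

\paragraph{The communication barrier}
Write $\pi_t=e^{W_t}/Z_t$, and let a dot denote differentiation in $t$. The instantaneous rejection rate is
\begin{equation}\label{eq:lambda}
\lambda(t)=\tfrac12\E\big|\dot W_t(X)-\dot W_t(X')\big|,\qquad X,X'\overset{\text{i.i.d.}}{\sim}\pi_t .
\end{equation}
Let $\Llin(p,q)$ be the value of $\int_0^1\lambda$ for the linear path from $p$ to $q$, and put $\Lambda(\T)=\sum_n\Llin(\pi_{t_n},\pi_{t_{n+1}})$. Theorem~2 of \citet{syed2021} assumes that $W_t(x)$ is piecewise twice continuously differentiable in $t$, that $|\dot W_t|\le V_1$ and $|\ddot W_t|\le V_2$ for functions $V_1,V_2$ of $x$ alone, and that for some $\epsilon>0$,
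\begin{equation}\label{eq:old}
\sup_t\E_{\pi_t}[V_1^3]<\infty,\qquad \sup_t\E_{\pi_t}\big[(1+V_1)e^{\epsilon V_2}\big]<\infty .
\end{equation}
It concludes that $\Lambda(\T)\to\int_0^1\lambda$ and $\tau(\T)\to(2+2\int_0^1\lambda)^{-1}$ as $\|\T\|\to0$. Here and below, limits as $\|\T\|\to0$ are uniform over schedules.

\section{General annealing paths}\label{sec:general}

Condition \eqref{eq:old} excludes some simple paths. For the mixture path $(1-t)\pi_0+t\pi_1$ we have $|\ddot W_0|=(\pi_1/\pi_0-1)^2$, so the condition fails already for two distinct Gaussians with the same variance. To remove it, we treat $\sum_n r_n$ as the length of a polygon inscribed in the path. The obstacle is that $r$ does not satisfy the triangle inequality (Section~\ref{sec:examples}). We therefore construct a metric that agrees with $r$ to first order.

\subsection{Assumptions}

Our only standing assumption is the definition of a path used by \citet{syed2021}.

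\begin{definition}\label{def:path}
An \emph{annealing path} is a family $\pi_t\in\PP$, $t\in[0,1]$, for which $t\mapsto\pi_t(x)$ is continuous at every $x\in\X$.
\end{definition}

\subsection{Communication efficiency analysis}

\begin{definition}\label{def:D}
For $p,q\in\PP$ and $c>0$, let $F(c)=p(\{q\le cp\})$ and $G(c)=q(\{q>cp\})$. The \emph{communication distance} between $p$ and $q$ is
\begin{equation}\label{eq:D}
D(p,q)=\int_0^\infty\frac{F(c)\,G(c)}{\big(cF(c)+G(c)\big)^2}\dee c .
\end{equation}
The \emph{segment} $[p,q]$ is the set of probability densities of the form $\max\{ap,bq\}$ with $a,b\ge0$.
\end{definition}

Thus $[\pi_0,\pi_1]$ is the set of densities on the max path. The first lemma compares $D$ with the two local quantities of Section~\ref{sec:background}. Its constants do not depend on the densities.

\begin{lemma}\label{lem:local}
Let $p,q\in\PP$ and $\delta=\TV(p,q)$. Then $\delta\le r(p,q)\le2\delta$ and $D(p,q)\le2\delta/(1+\delta)$. If $\delta\le1/2$, then
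\[
|D(p,q)-r(p,q)|\le20\delta^2,\qquad|\Llin(p,q)-r(p,q)|\le20\delta^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:metric}
$D$ is a metric on $\PP$. If $D(p_1,p_2)+D(p_2,p_3)=D(p_1,p_3)$, then $p_2\in[p_1,p_3]$.
\end{lemma}

The triangle inequality comes from an identity that expresses its defect, after smoothing, as the integral of a nonnegative function over the plane. Together, the two lemmas give the limit theorem for all paths.

\begin{theorem}\label{thm:barrier}
For an arbitrary annealing path, define $\Lambda,\ell\in[0,\infty]$ by
\[
\Lambda=\sup_{N,\T}\sum_{n=0}^{N-1}D(\pi_{t_n},\pi_{t_{n+1}}),\qquad
\ell=\sup_{N,\T}\sum_{n=0}^{N-1}\TV(\pi_{t_n},\pi_{t_{n+1}}).
\]
\begin{enumerate}
\item[(a)] As $\|\T\|\to0$,
\[
\sum_{n=0}^{N-1}r_n\to\Lambda,\qquad\Lambda(\T)\to\Lambda,\qquad\tau(\T)\to\tau_\infty:=(2+2\Lambda)^{-1}.
\]
Moreover $\ell\le\Lambda\le2\ell$. In particular, $\tau_\infty>0$ if and only if $\ell<\infty$.
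\item[(b)] If $t\mapsto W_t(x)$ is absolutely continuous for every $x$, then $\Lambda=\int_0^1\lambda(t)\dee t$, whether finite or not. If it is finite, then $r(\pi_t,\pi_{t+h})/|h|\to\lambda(t)$ as $h\to0$, for almost every $t$.
\end{enumerate}
\end{theorem}

We call $\Lambda$ the global communication barrier of the path. Part (b) shows that it is the usual barrier under a first-order condition in $t$, with no moment assumption.

\subsection{Path optimization}

\citet[Section~3.3]{syed2021} propose to maximize \eqref{eq:tau} over schedules and over a family of paths. We take the family to be all paths from $\pi_0$ to $\pi_1$. Call $(q_0,\dots,q_N)\in\PP^{N+1}$ a \emph{ladder} if $q_0=\pi_0$ and $q_N=\pi_1$. Every ladder is a discretization of some path, since consecutive terms can be joined by mixtures. The best round trip rate with $N+1$ chains is therefore
\begin{equation}\label{eq:opt}
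\tau_N^\star=(2+2E_N)^{-1},\qquad
E_N=\inf_{\text{ladders}}\ \sum_{n=0}^{N-1}\frac{r(q_n,q_{n+1})}{1-r(q_n,q_{n+1})} .
\end{equation}

\section{The max annealing path}\label{sec:max}

In this section we show that the max path solves \eqref{eq:opt} for every $N$, and that it minimizes the barrier. Normalizing constants are not needed to use it. Replacing $\pi_0$ and $\pi_1$ in \eqref{eq:maxpath} by unnormalized densities only reparametrizes the path, and this is absorbed by the schedule.

\subsection{Optimality for a fixed number of chains}

The central case is that of a single intermediate chain.

\begin{lemma}\label{lem:three}
Let $p_0,p_1,q\in\PP$ with $q\notin[p_0,p_1]$. Then there is $q^\star\in[p_0,p_1]$ such that
\[
r(p_0,q^\star)<r(p_0,q)\qquad\text{and}\qquad r(q^\star,p_1)<r(q,p_1).
\]
\end{lemma}

Consequently, in a ladder that cannot be improved, each distinct term lies on the segment between its neighbours. This local property forces the whole ladder onto the max path.

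\begin{theorem}\label{thm:ladder}
Let $\pi_0,\pi_1\in\PP$ and $N\ge1$. For every ladder $(q_0,\dots,q_N)$ there is a schedule $\T$ such that
\begin{equation}\label{eq:dominate}
r(\pi^\vee_{t_n},\pi^\vee_{t_{n+1}})\le r(q_n,q_{n+1})\qquad\text{for all }n=0,\dots,N-1 .
\end{equation}
Unless the ladder is itself a discretization of the max path by a schedule, at least one of these inequalities can be made strict. In particular, the infimum in \eqref{eq:opt} is attained, and every ladder that attains it is a discretization of the max path.
\end{theorem}

The search over $N-1$ arbitrary densities is thus reduced to the choice of $N-1$ numbers. Since \eqref{eq:dominate} holds term by term, the max path is optimal for every criterion that is monotone in the rejection rates. One example is the round trip rate $(2N+2\sum_n r_n/(1-r_n))^{-1}$ of reversible PT \citep{syed2022}.

\subsection{The optimal communication barrier}

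\begin{theorem}\label{thm:geodesic}
Every annealing path from $\pi_0$ to $\pi_1$ satisfies
\[
\Lambda\ge D(\pi_0,\pi_1),
\]
with equality if and only if $\pi_t=\pi^\vee_{\theta(t)}$ for a nondecreasing function $\theta:[0,1]\to[0,1]$. With $\delta=\TV(\pi_0,\pi_1)$,
\begin{equation}\label{eq:Dbounds}
\delta\le D(\pi_0,\pi_1)\le\min\Big\{r(\pi_0,\pi_1),\ \frac{2\delta}{1+\delta}\Big\}<1 .
\end{equation}
\end{theorem}

The same number determines the value of \eqref{eq:opt} up to a small error.

\begin{proposition}\label{prop:value}
Let $D=D(\pi_0,\pi_1)$. Then
\[
\frac{D}{1-D/N}\le E_N\le\frac{D}{1-D/N}+\frac{12\log(eN)}{N^2},
\]
where the lower bound holds for all $N\ge1$ and the upper bound for all $N\ge4$. The upper bound is met by any schedule that cuts the max path into $N$ pieces of equal barrier.
\end{proposition}

Equal-barrier schedules are the ones that the tuning procedure of \citet{syed2022} is designed to approximate.

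\section{Examples}\label{sec:examples}

\paragraph{Three states}
Let $\pi_0=(4,2,1)/7$ and $\pi_1=(1,2,4)/7$, and place one intermediate chain at $t=1/2$. By symmetry its two rejection rates are equal. Their value is $2/7\approx0.286$ on the linear path, $27/98\approx0.276$ on the mixture path, and $9/35\approx0.257$ on the max path. Here $D(\pi_0,\pi_1)=18/35$. Since $r(\pi_0,\pi_1)=27/49>2\cdot 9/35$, the rejection rate is not a metric.

\paragraph{Linear and mixture paths}
On either path, for $0<t<1$, the ratio $\pi_t/\pi_0$ is a strictly increasing function of $\pi_1/\pi_0$, and $\pi_t/\pi_1$ is a strictly decreasing one. For a member of $[\pi_0,\pi_1]$, the first ratio is constant on some set and the second is constant on its complement. By Theorem~\ref{thm:geodesic}, both paths are therefore strictly suboptimal unless $\pi_1/\pi_0$ takes at most two values outside a null set.

\paragraph{Gaussian}
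Let $\pi_i=\mathcal N(\mu_i,\sigma^2)$ and $z=|\mu_1-\mu_0|/\sigma\to\infty$. \citet[Proposition~1]{syed2021} show that the linear path has $\tau_\infty=\Theta(1/z)$, while a suitable path of Gaussians has $\tau_\infty=\Omega(1/\log z)$. By \eqref{eq:Dbounds}, the optimum over all paths exceeds $1/4$ for every $z$ and tends to $1/4$. The bound $1/4$ alone is elementary, because the mixture path has barrier $r(\pi_0,\pi_1)<1$. What Theorem~\ref{thm:geodesic} adds is the exact optimum and the optimizer for each $z$.

\section{Discussion}\label{sec:discussion}

We have shown that the global communication barrier is a length that is defined for every annealing path. The shortest path is the max path, and it remains optimal for any finite number of chains.

Our statements about rejection rates require only stationarity. Reading \eqref{eq:tau} as the actual frequency of round trips also requires efficient local exploration. When the reference and target are nearly mutually singular, the middle of the max path has well separated components, and efficient exploration there may be out of reach. In that regime, $D$ is best used as the exact benchmark for tractable path families, and we do not claim that the max path minimizes running time. Finding optimal paths under a constraint on the cost of local exploration is a separate problem.

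\begin{thebibliography}{99}

\bibitem[Develin and Sturmfels(2004)]{develin2004}
Develin, M. and Sturmfels, B. Tropical convexity. \emph{Documenta Mathematica}, 9:1--27, 2004.

\bibitem[Gelman and Meng(1998)]{gelman1998}
Gelman, A. and Meng, X.-L. Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. \emph{Statistical Science}, 13(2):163--185, 1998.

\bibitem[Geyer(1991)]{geyer1991}
Geyer, C.~J. Markov chain Monte Carlo maximum likelihood. \emph{Interface Proceedings}, 1991.

\bibitem[Masrani et~al.(2021)]{masrani2021}
Masrani, V., Brekelmans, R., Bui, T., Nielsen, F., Galstyan, A., Ver~Steeg, G., and Wood, F. q-Paths: Generalizing the geometric annealing path using power means. In \emph{Uncertainty in Artificial Intelligence}, 2021. arXiv:2107.00745.

\bibitem[Okabe et~al.(2001)]{okabe2001}
Okabe, T., Kawata, M., Okamoto, Y., and Mikami, M. Replica-exchange Monte Carlo method for the isobaric--isothermal ensemble. \emph{Chemical Physics Letters}, 335:435--439, 2001.

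\bibitem[R\"uschendorf(2009)]{ruschendorf2009}
R\"uschendorf, L. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139:3921--3927, 2009.

\bibitem[Surjanovic et~al.(2022)]{surjanovic2022}
Surjanovic, N., Syed, S., Bouchard-C\^ot\'e, A., and Campbell, T. Parallel tempering with a variational reference. arXiv:2206.00080, 2022.

\bibitem[Surjanovic et~al.(2024)]{surjanovic2024}
Surjanovic, N., Syed, S., Bouchard-C\^ot\'e, A., and Campbell, T. Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384, 2024.

\bibitem[Syed(2022)]{syedthesis}
Syed, S. \emph{Non-reversible parallel tempering on optimized paths}. PhD thesis, University of British Columbia, 2022.

\bibitem[Syed et~al.(2021)]{syed2021}
Syed, S., Romaniello, V., Campbell, T., and Bouchard-C\^ot\'e, A. Parallel tempering on optimized paths. In \emph{International Conference on Machine Learning}, PMLR 139:10033--10042, 2021.

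\bibitem[Syed et~al.(2022)]{syed2022}
Syed, S., Bouchard-C\^ot\'e, A., Deligiannidis, G., and Doucet, A. Non-reversible parallel tempering: A scalable highly parallel MCMC scheme. \emph{Journal of the Royal Statistical Society, Series B}, 84(2):321--350, 2022.

\bibitem[Whitfield et~al.(2002)]{whitfield2002}
Whitfield, T., Bu, L., and Straub, J. Generalized parallel sampling. \emph{Physica A}, 305:157--171, 2002.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Zhang, L., Potaptchik, P., He, J., Du, Y., Doucet, A., Vargas, F., Dau, H.-D., and Syed, S. Accelerated parallel tempering via neural transports. arXiv:2502.10328, 2025.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

We first set up notation for all the proofs. For measurable $f,g$, let
\[
B(f,g)=\frac12\iint|f(x)g(y)-f(y)g(x)|\dee x\dee y .
\]
On $L^1$, $B$ is symmetric, is a seminorm in each argument, and satisfies
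\begin{equation}\label{eq:B}
B(f,g+af)=B(f,g)\quad(a\in\R),\qquad B(f,g)\le\|f\|\,\|g\| .
\end{equation}
By \eqref{eq:r}, $r=B$ on densities, so $r$ is jointly continuous in $L^1$. For a path with unnormalized densities $\gamma_t=e^{W_t}$, definition \eqref{eq:lambda} reads
\begin{equation}\label{eq:lambdaB}
\lambda(t)=B(\gamma_t,\dot\gamma_t)/Z_t^2 .
\end{equation}

Fix $p,q\in\PP$. With $F,G$ as in Definition~\ref{def:D}, put
\[
M(c)=\int\max\{cp,q\}=cF(c)+G(c),\qquad\psi(u)=\log M(e^u),\qquad H(m)=m(1-m).
\]
The function $M$ is convex, with $M(0)=1$ and $M(1)=1+\delta$. For all but countably many $c$, the set $\{q=cp\}$ is null and $M'(c)=F(c)$. The substitution $c=e^u$ gives
\begin{equation}\label{eq:Dpsi}
D(p,q)=\int_\R H(\psi'(u))\dee u .
\end{equation}
Exchanging $p$ and $q$ replaces $\psi(u)$ by $u+\psi(-u)$, which reflects the integrand about $u=0$. Hence $D$ is symmetric.

On the max path from $p$ to $q$, $\dot W_t$ equals $-1/(1-t)$ on $\{tq<(1-t)p\}$ and $1/t$ on $\{tq>(1-t)p\}$. For all but countably many $t$, these sets have probabilities $\psi'(u)$ and $1-\psi'(u)$, where $u=\log((1-t)/t)$. So on the max path,
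\begin{equation}\label{eq:maxlambda}
\lambda(t)=\frac{H(\psi'(u))}{t(1-t)},\qquad\int_0^1\lambda(t)\dee t=D(p,q).
\end{equation}

\paragraph{First-order bounds}
Moving the $y$-integral in \eqref{eq:r} inside the absolute value gives $r\ge\delta$. By \eqref{eq:B}, $r=B(p,q-p)\le2\delta$. The part of \eqref{eq:D} with $c\le1$ is at most $\int_0^1M'/M^2=\delta/(1+\delta)$. By the reflection above, the same bound holds for the part with $c\ge1$. Hence $D\le2\delta/(1+\delta)$.

\paragraph{Second-order bounds}
Let $\gamma_t$ be either of the families
\[
p^{1-t}q^t,\qquad\frac{\max\{(1-t)p,tq\}}{\max\{1-t,t\}} .
\]
Both are absolutely continuous in $t$ for each $x$, have $\gamma_0=p$ and $\gamma_1=q$, and satisfy:
\begin{enumerate}
\item[(i)] $t\mapsto\gamma_t(x)$ is monotone for every $x$;
\item[(ii)] $t\mapsto\gamma_t(y)/\gamma_t(x)$ is monotone for every $x,y$.
\end{enumerate}
For the second family, (i) holds because $\gamma_t(x)$ is constant on one half of $[0,1]$ and monotone on the other. Property (ii) holds because $\max\{c,a\}/\max\{c,b\}$ is monotone in $c$ for fixed $a,b>0$.

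Let $I=\int_0^1B(\gamma_t,\dot\gamma_t)\dee t$. By (ii), for fixed $x,y$ the quantity $\gamma_t(x)\dot\gamma_t(y)-\gamma_t(y)\dot\gamma_t(x)$ does not change sign, so
\[
I=\frac12\iint\Big|\int_0^1\big(\gamma_t(x)\dot\gamma_t(y)-\gamma_t(y)\dot\gamma_t(x)\big)\dee t\Big|\dee x\dee y .
\]
Replacing the undifferentiated factors $\gamma_t$ by $p$ turns the right side into $B(p,q-p)=r(p,q)$. By (i), $\|\gamma_t-p\|=\int_0^t\|\dot\gamma_s\|\dee s$. Therefore
\[
|I-r(p,q)|\le\int_0^1B(\gamma_t-p,\dot\gamma_t)\dee t\le\int_0^1\|\gamma_t-p\|\,\|\dot\gamma_t\|\dee t=\tfrac12\|q-p\|^2=2\delta^2 .
\]
By (i) again, $\gamma_t$ lies between $\min\{p,q\}$ and $\max\{p,q\}$, so $|Z_t-1|\le\delta$. If $\delta\le1/2$, then $|Z_t^{-2}-1|\le6\delta$ and $I\le2\delta+2\delta^2\le3\delta$. Now \eqref{eq:lambdaB} gives
\[
\Big|\int_0^1\lambda(t)\dee t-r(p,q)\Big|\le18\delta^2+2\delta^2 .
\]
For the first family the integral is $\Llin(p,q)$. For the second it is $D(p,q)$ by \eqref{eq:maxlambda}, since $\lambda$ is unchanged when a function of $t$ alone is added to $W_t$. \qed

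\section{Proof of Lemma \ref{lem:metric}}

Symmetry and finiteness were shown in Appendix~\ref{app:local}, and clearly $D(p,p)=0$. If $p\ne q$, then $F(1)G(1)>0$. Since $F$ and $G$ are right-continuous, $D(p,q)>0$. It remains to prove the triangle inequality and to treat its equality case.

\paragraph{Smoothing}
Fix $p_1,p_2,p_3\in\PP$ and an integer $k\ge2$. For nonzero $(a_1,a_2,a_3)\in[0,\infty)^3$, define
\[
S=\sum_{i=1}^3(a_ip_i)^k,\qquad Z(a_1,a_2,a_3)=\int S^{1/k},\qquad m_i(a_1,a_2,a_3)=\frac1Z\int(a_ip_i)^kS^{1/k-1}.
\]
The $m_i$ are continuous, nonnegative, invariant under rescaling of $(a_1,a_2,a_3)$, and sum to one. The last integrand is at most $a_ip_i$, and $Z\ge\max_ja_j$, so
\begin{equation}\label{eq:dom}
m_i\le a_i/\max_ja_j .
\end{equation}
Put
\[
D^k_{12}=\int_\R H(m_1(e^u,1,0))\dee u,\quad
D^k_{23}=\int_\R H(m_3(0,1,e^u))\dee u,\quad
D^k_{13}=\int_\R H(m_1(e^u,0,1))\dee u .
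\]
As $k\to\infty$, $S^{1/k}\to\max_ia_ip_i$, and $S^{1/k}\le\sum_ia_ip_i$. So each of these three integrands converges to the corresponding integrand of \eqref{eq:Dpsi}, except at the countably many $u$ for which ties have positive measure. By \eqref{eq:dom} the integrands are at most $e^{-|u|}$. Hence $D^k_{ij}\to D(p_i,p_j)$.

\paragraph{An identity for the defect}
Let $\Psi(u,v)=\log Z(e^u,1,e^v)$, and evaluate $S$, $Z$ and the $m_i$ at $(e^u,1,e^v)$. The first and second derivatives of $S^{1/k}$ in $(u,v)$ are bounded by a constant times $S^{1/k}$, so we may differentiate under the integral. This gives $\Psi_u=m_1$, $\Psi_v=m_3$, and
\[
\Psi_{uv}=-m_1m_3-\frac{k-1}{Z}\int(e^up_1)^k(e^vp_3)^kS^{1/k-2}\le0 .
\]
Since $H'(m)=1-2m$,
\[
\partial_vH(m_1)+\partial_uH(m_3)=(2-2m_1-2m_3)\Psi_{uv}=2m_2\Psi_{uv}.
\]
Integrating over $[-R,R]^2$, we obtain
\begin{align*}
2\iint_{[-R,R]^2}m_2|\Psi_{uv}|
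&=\int_{-R}^RH(m_1(e^u,1,e^{-R}))\dee u+\int_{-R}^RH(m_3(e^{-R},1,e^v))\dee v\\
&\quad-\int_{-2R}^0H(m_1(e^w,e^{-R},1))\dee w-\int_{-2R}^0H(m_3(1,e^{-R},e^w))\dee w .
\end{align*}
In the second line we used scale invariance and substituted $w=u-R$ and $w=v-R$, respectively. By \eqref{eq:dom}, the first two integrands are at most $2e^{-|u|}$ and $2e^{-|v|}$, and the last two are at most $e^w$. We may therefore let $R\to\infty$. The first two terms tend to $D^k_{12}$ and $D^k_{23}$. Since $m_3(1,0,e^w)=1-m_1(e^{-w},0,1)$, the last two integrals tend to the parts of $D^k_{13}$ over the negative and the positive half-line. Thus
\begin{equation}\label{eq:defect}
D^k_{12}+D^k_{23}-D^k_{13}=2\iint_{\R^2}m_2|\Psi_{uv}|\dee u\dee v\ge0 .
\end{equation}
Letting $k\to\infty$ proves the triangle inequality.

\paragraph{The equality case}
Fix $a,b>0$. The function $m_2(e^u,1,e^v)$ is nonincreasing in $u$ and in $v$. Restricting \eqref{eq:defect} to $u\le\log a$, $v\le\log b$, and using $Z(0,1,0)=1$, we get
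\[
D^k_{12}+D^k_{23}-D^k_{13}\ge2m_2(a,1,b)\log\frac{Z(a,1,0)\,Z(0,1,b)}{Z(a,1,b)} .
\]
Let $\alpha=\int(ap_1-p_2)_+$, $\beta=\int(bp_3-p_2)_+$ and $A=\{p_2>\max\{ap_1,bp_3\}\}$. As $k\to\infty$, we have $Z(a,1,0)\to1+\alpha$ and $Z(0,1,b)\to1+\beta$, while the limit of $Z(a,1,b)$ is at most $1+\alpha+\beta$. On $A$, the integrand in $m_2(a,1,b)$ tends to $p_2$. By Fatou's lemma,
\[
D(p_1,p_2)+D(p_2,p_3)-D(p_1,p_3)\ge\frac{2p_2(A)}{1+\alpha+\beta}\log\Big(1+\frac{\alpha\beta}{1+\alpha+\beta}\Big).
\]
Suppose the left side is zero. Let $a_0=\essinf p_2/p_1$ and $b_0=\essinf p_2/p_3$. For $a>a_0$ and $b>b_0$ we have $\alpha\beta>0$, so $A$ is null. Letting $a\downarrow a_0$ and $b\downarrow b_0$ gives $p_2\le\max\{a_0p_1,b_0p_3\}$. The reverse inequality holds by the definition of $a_0$ and $b_0$. Hence $p_2\in[p_1,p_3]$. \qed

\section{Proof of Theorem \ref{thm:barrier}}

\paragraph{Part (a)}
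By Scheff\'e's lemma the path is continuous in total variation, hence uniformly continuous. So
\[
\omega(\epsilon)=\sup_{|t-t'|\le\epsilon}\TV(\pi_t,\pi_{t'})\to0\qquad\text{as }\epsilon\to0 .
\]
Write $\Sigma(\T)=\sum_nD(\pi_{t_n},\pi_{t_{n+1}})$. We use the standard argument for the length of a continuous curve. Fix a schedule $\mathcal S$ with $K$ points, and let $\|\T\|\le\epsilon$. Since $D\le2\TV$, inserting one point into $\T$ increases $\Sigma$ by at most $4\omega(\epsilon)$. By Lemma~\ref{lem:metric}, refinement never decreases $\Sigma$. Hence
\[
\Sigma(\mathcal S)-4K\omega(\epsilon)\le\Sigma(\T)\le\Lambda .
\]
Letting $\epsilon\to0$ and then taking the supremum over $\mathcal S$ shows that $\Sigma(\T)\to\Lambda$ in $[0,\infty]$. In the same way, the sums of total variation distances converge to $\ell$.

If $\omega(\epsilon)\le1/2$, Lemma~\ref{lem:local} shows that $D(\pi_{t_n},\pi_{t_{n+1}})$ and $\Llin(\pi_{t_n},\pi_{t_{n+1}})$ both differ from $r_n$ by at most $20\omega(\epsilon)r_n$. Also $r_n\le2\omega(\epsilon)$. The four sums $\Sigma(\T)$, $\Lambda(\T)$, $\sum_nr_n$ and $\sum_nr_n/(1-r_n)$ therefore agree up to factors $1+O(\omega(\epsilon))$, and all converge to $\Lambda$. The limit of $\tau(\T)$ follows from \eqref{eq:tau}, and $\ell\le\Lambda\le2\ell$ follows from $\TV\le r\le2\TV$.

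\paragraph{Part (b)}
Let $\gamma_t=e^{W_t}$. This function is jointly measurable in $(t,x)$, and so is $\dot\gamma_t$, which we set to zero where the derivative does not exist. By Fubini's theorem, for almost every $t$ the derivative exists for almost every $x$. The function $Z_t=\gamma_t(x)/\pi_t(x)$ is continuous and positive. By \eqref{eq:B},
\begin{equation}\label{eq:quot}
\frac{r(\pi_t,\pi_{t+h})}{|h|}=\frac{1}{Z_tZ_{t+h}}B\Big(\gamma_t,\frac{\gamma_{t+h}-\gamma_t}{h}\Big).
\end{equation}
By Lemma~\ref{lem:local}, $D(\pi_t,\pi_{t+h})=(1+o(1))\,r(\pi_t,\pi_{t+h})$ as $h\to0$.

We first show that $\int_0^1\lambda\le\Lambda$, and may assume that $\Lambda<\infty$. Let $\Lambda_t$ be the $D$-length of the path on $[0,t]$. It is nondecreasing, and $D(\pi_t,\pi_{t+h})\le\Lambda_{t+h}-\Lambda_t$ for $h>0$. By \eqref{eq:lambdaB}, \eqref{eq:quot} and Fatou's lemma, for almost every $t$,
\[
\lambda(t)\le\liminf_{h\downarrow0}\frac{r(\pi_t,\pi_{t+h})}{h}\le\frac{\mathrm{d}\Lambda_t}{\mathrm{d}t}.
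\]
The integral of the right side is at most $\Lambda$.

For the reverse inequality we may assume that $\int_0^1\lambda<\infty$. By \eqref{eq:lambda} and Tonelli's theorem, there is a point $y\in\X$ with
\[
\int_0^1\pi_t(y)\,\E_{X\sim\pi_t}\big|\dot W_t(X)-\dot W_t(y)\big|\dee t<\infty .
\]
We have $\min_t\pi_t(y)>0$ and $\int_0^1|\dot W_t(y)|\dee t<\infty$, and $Z_t$ is bounded. Therefore
\[
\int_0^1\|\dot\gamma_t\|\dee t=\int_0^1Z_t\,\E_{\pi_t}|\dot W_t|\dee t<\infty .
\]
So $\gamma_t=\gamma_0+\int_0^t\dot\gamma_s\dee s$ as a Bochner integral in $L^1$. By the Lebesgue differentiation theorem for such integrals, $t\mapsto\gamma_t$ is differentiable in $L^1$ at almost every $t$, with derivative $\dot\gamma_t$. At these $t$, \eqref{eq:quot} converges to $\lambda(t)$.

Moreover, for $t<t'$,
\[
D(\pi_t,\pi_{t'})\le2r(\pi_t,\pi_{t'})\le\frac{2}{\min_sZ_s}\int_t^{t'}\|\dot\gamma_s\|\dee s .
\]
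By the triangle inequality, for fixed $a$ the function $t\mapsto D(\pi_a,\pi_t)$ is absolutely continuous, with derivative at most $\lambda(t)$ almost everywhere. Thus $D(\pi_a,\pi_b)\le\int_a^b\lambda$ for $a<b$. Summing over a schedule gives $\Lambda\le\int_0^1\lambda$. \qed

\section{Proof of Lemma \ref{lem:three}}

The proof is by duality. We find linear lower bounds for $r(p_0,\cdot)$ and $r(\cdot,p_1)$ that are exact at a given point of the segment, and such that a positive combination of the two bounds is constant. The bounds are variants of the classical rank formula for Gini's mean difference.

\begin{lemma}\label{lem:dual}
Let $p\in\PP$, let $U:\X\to[0,1]$ be uniformly distributed under $p$, and let $u_0\in(0,1)$. Let $\varphi:[0,u_0]\to\R$ be continuous, convex and strictly increasing, with $\int_0^{u_0}\varphi=0$ and $\varphi(u_0)<u_0$. Define
\[
g(u)=\begin{cases}u_0-1+\varphi(u),&u\le u_0,\\2u-1,&u>u_0.\end{cases}
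\]
Then $r(p,q)\ge\E_q[g(U)]$ for every $q\in\PP$. Equality holds if $q/p$ is a nondecreasing function of $U$ that is constant on $\{U\le u_0\}$. Conversely, equality implies that $q/p=\essinf q/p$ almost everywhere on $\{U\le u_0\}$.
\end{lemma}

\begin{proof}
Let $e(u)=2u-1-g(u)$, which vanishes on $(u_0,1]$. On $[0,u_0]$ it is continuous and concave, has integral zero, and satisfies $e(u_0)>0$. Hence, for some $w_0\in(0,u_0)$, it is negative on $[0,w_0)$ and positive on $(w_0,u_0]$. It follows that $\int_w^1e>0$ for $w\in(0,u_0)$, and that $\int_w^1e=0$ for all other $w\in[0,1]$.

The function $g$ is strictly increasing. So for any measurable set $C$ with $p(C)=1-w$,
\begin{equation}\label{eq:set}
\E_p[g(U)\mathbf 1_C]\le\int_w^1g(u)\dee u\le\int_w^1(2u-1)\dee u=p(C)(1-p(C)).
\end{equation}
Equality holds throughout if and only if $C=\{U>w\}$ up to a null set and $w\notin(0,u_0)$.

Let $f=q/p$ and $C_z=\{f>z\}$. By the layer cake formula,
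\begin{align*}
r(p,q)&=\frac12\iint p(x)p(y)|f(x)-f(y)|\dee x\dee y=\int_0^\infty p(C_z)(1-p(C_z))\dee z,\\
\E_q[g(U)]&=\int_0^\infty\E_p[g(U)\mathbf 1_{C_z}]\dee z .
\end{align*}
The inequality and the sufficient condition for equality now follow from \eqref{eq:set}. Conversely, suppose that equality holds. For $z>\essinf f$ we have $p(C_z)<1$. So for almost every such $z$, the set $C_z$ is contained in $\{U>u_0\}$ up to a null set. Letting $z\downarrow\essinf f$ completes the proof.
\end{proof}

We now prove Lemma~\ref{lem:three}. Since $q\notin[p_0,p_1]$, both $r(p_0,q)$ and $r(q,p_1)$ are positive. If $p_0=p_1$, take $q^\star=p_0$. Assume from now on that $p_0\ne p_1$.

\paragraph{Choice of $q^\star$}
As $q'$ moves along the max path from $p_0$ to $p_1$, the continuous quantity
\[
r(p_0,q')\,r(q,p_1)-r(q',p_1)\,r(p_0,q)
\]
goes from negative to positive. Let $q^\star$ be a point at which it vanishes. Then $q^\star\notin\{p_0,p_1\}$, and for some $\vartheta>0$,
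\begin{equation}\label{eq:ratio}
r(p_0,q^\star)=\vartheta\,r(p_0,q),\qquad r(q^\star,p_1)=\vartheta\,r(q,p_1).
\end{equation}
We must show that $\vartheta<1$. Write $q^\star\propto\max\{cp_0,p_1\}$ with $c\in(0,\infty)$, and put $L=p_1/p_0$ and $A=\{L\le c\}$. Since $q^\star\notin\{p_0,p_1\}$, the numbers $u_0=p_0(A)$ and $v_0=p_1(A)$ lie in $(0,1)$.

\paragraph{Ranks}
Replace $\X$ by $\X\times[0,1]$, with Lebesgue measure on the second factor and all densities constant in the new coordinate $\xi$. This changes neither $r$ nor membership of a segment. Let $Q$ be the quantile function of $L$ under $p_0$, and let
\[
U(x,\xi)=p_0(\{L<L(x)\})+\xi\,p_0(\{L=L(x)\}).
\]
This is the distributional transform \citep{ruschendorf2009}: $U$ is uniform under $p_0$, and $L=Q(U)$ almost everywhere. Under $p_1$, $U$ therefore has density $Q$. Put $\Phi(u)=\int_0^uQ$, a convex, strictly increasing bijection of $[0,1]$. Then $V=\Phi(U)$ is uniform under $p_1$. Up to null sets, $A=\{U\le u_0\}=\{V\le v_0\}$, and $v_0=\Phi(u_0)$.

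\paragraph{The multiplier}
Let $\bar V=\E_{p_0}[V\mid A]$ and $\bar U=\E_{p_1}[U\mid A^c]$, and define
\[
\kappa_-=\frac{2(v_0-\bar V)}{u_0},\qquad
\kappa_+=\frac{1-v_0}{2(\bar U-u_0)},\qquad
\kappa=\frac{2(v_0-\bar V)+(1-v_0)}{u_0+2(\bar U-u_0)} .
\]
All numerators and denominators are positive. On $A$ we have $v_0-V\le c(u_0-U)$, and averaging under $p_0(\cdot\mid A)$ gives $\kappa_-\le c$. On $A^c$ we have $V-v_0>c(U-u_0)$, and averaging under $p_1(\cdot\mid A^c)$ gives $\kappa_+>c$. Since $\kappa$ is the mediant of the two fractions,
\begin{equation}\label{eq:kappa}
\kappa_-<\kappa<\kappa_+ .
\end{equation}

\paragraph{The two bounds}
Apply Lemma~\ref{lem:dual} with $(p,U,u_0)$ replaced by $(p_0,U,u_0)$ and by $(p_1,1-V,1-v_0)$, using the respective functions
\[
\varphi_0(u)=\frac2\kappa\big(\Phi(u)-\bar V\big),\qquad\varphi_1(w)=2\kappa\big(\bar U-\Phi^{-1}(1-w)\big).
\]
Both are continuous, convex and strictly increasing, and have integral zero over $[0,u_0]$ and $[0,1-v_0]$, respectively. The conditions $\varphi_0(u_0)<u_0$ and $\varphi_1(1-v_0)<1-v_0$ are exactly \eqref{eq:kappa}. We obtain $r(p_0,q)\ge\E_q[g_0]$ and $r(q,p_1)\ge\E_q[g_1]$, where
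\[
g_0=\begin{cases}u_0-1+2(V-\bar V)/\kappa&\text{on }A,\\2U-1&\text{on }A^c,\end{cases}
\qquad
g_1=\begin{cases}1-2V&\text{on }A,\\-v_0+2\kappa(\bar U-U)&\text{on }A^c.\end{cases}
\]
The function $\kappa g_0+g_1$ equals $\kappa(u_0-1)+1-2\bar V$ on $A$, and $\kappa(2\bar U-1)-v_0$ on $A^c$. By the definition of $\kappa$ these two numbers coincide; call their value $J$. Then
\begin{equation}\label{eq:cert}
\kappa\,r(p_0,q)+r(q,p_1)\ge J .
\end{equation}

The ratio $q^\star/p_0\propto\max\{c,Q(U)\}$ is nondecreasing in $U$ and constant on $A$. The ratio $q^\star/p_1\propto\max\{c/Q(U),1\}$ is nondecreasing in $1-V$ and constant on $A^c$. By Lemma~\ref{lem:dual}, equality holds in \eqref{eq:cert} with $q^\star$ in place of $q$.

Suppose that equality held for $q$ as well. Put $a=\essinf q/p_0$ and $b=\essinf q/p_1$, so that $q\ge\max\{ap_0,bp_1\}$. Lemma~\ref{lem:dual} would give $q=ap_0$ on $A$ and $q=bp_1$ on $A^c$. Then $q=\max\{ap_0,bp_1\}$, contrary to assumption. So \eqref{eq:cert} is strict for $q$, and $\vartheta<1$ in \eqref{eq:ratio}. \qed

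\section{Proof of Theorem \ref{thm:ladder}}

The case $\pi_0=\pi_1$ is trivial, so assume that $\pi_0\neq\pi_1$. We use the inclusion
\begin{equation}\label{eq:initial}
[\pi_0,\pi^\vee_t]\subseteq\{\pi^\vee_{t'}:0\le t'\le t\}.
\end{equation}
It holds because $\max\{a\pi_0,b(1-t)\pi_0,bt\pi_1\}=\max\{a'\pi_0,bt\pi_1\}$ with $a'\ge b(1-t)$, and $bt/(a'+bt)\le t$.

\paragraph{A minimal ladder}
Let $\mathcal C$ be the tropical convex hull of the given ladder, that is, the set of densities proportional to $\max_na_nq_n$ with $(a_0,\dots,a_N)$ in the probability simplex. The normalizing constant is at least $1/(N+1)$. Hence $\mathcal C\subseteq\PP$ is a continuous image of the simplex, and is compact in $L^1$. It contains the segment between any two of its members.

Let $\mathcal K$ be the set of ladders $(q'_n)\in\mathcal C^{N+1}$ with $r(q'_n,q'_{n+1})\le r(q_n,q_{n+1})$ for all $n$. This set is compact and contains $(q_n)$. Let $(q'_n)$ be any minimizer of $\sum_nr(q'_n,q'_{n+1})$ over $\mathcal K$. Merge each run of equal consecutive terms, to obtain a sequence $\rho_0=\pi_0,\rho_1,\dots,\rho_K=\pi_1$ with $\rho_{j-1}\ne\rho_j$. Then
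\begin{equation}\label{eq:straight}
\rho_j\in[\rho_{j-1},\rho_{j+1}]\qquad(0<j<K).
\end{equation}
Otherwise we could replace the whole run of $\rho_j$ by the density given by Lemma~\ref{lem:three}, which belongs to $\mathcal C$. This would lower two rejection rates and leave the others unchanged, contradicting minimality.

\paragraph{From local to global}
We show by induction that $\rho_j\in[\rho_0,\rho_{j+1}]$ for $0\le j<K$. This is clear for $j=0$. For $j\ge1$, the induction hypothesis and \eqref{eq:straight} give
\[
\rho_{j-1}=\max\{a\rho_0,b\rho_j\},\qquad\rho_j=\max\{a'\rho_{j-1},b'\rho_{j+1}\}.
\]
Integration shows that $a'\le1$ and $b\le1$. Moreover $b=1$ would force $\rho_{j-1}=\rho_j$, so $a'b<1$. Substituting,
\[
\rho_j=\max\{a'a\rho_0,\ a'b\rho_j,\ b'\rho_{j+1}\}.
\]
Since $\rho_j>0$, the middle term is strictly less than $\rho_j$ and can be dropped. This completes the induction.

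Starting from $\rho_K=\pi^\vee_1$ and applying \eqref{eq:initial} for $j=K-1,\dots,1$, we find $0=s_0\le s_1\le\dots\le s_K=1$ with $\rho_j=\pi^\vee_{s_j}$. Restoring the repeated terms gives a schedule with $q'_n=\pi^\vee_{t_n}$. This proves \eqref{eq:dominate}.

\paragraph{Strictness and attainment}
We have shown that every minimizer over $\mathcal K$ is a discretization of the max path. If $(q_n)$ is not such a discretization, then it is not a minimizer, so one of the inequalities \eqref{eq:dominate} is strict. Finally, on the max path the objective in \eqref{eq:opt} is a continuous function on the compact set of schedules, and so has a minimum. Since $r/(1-r)$ is strictly increasing in $r$, the last assertion of the theorem follows. \qed

\section{Proof of Theorem \ref{thm:geodesic}}

The schedule $(0,1)$ shows that $\Lambda\ge D(\pi_0,\pi_1)$. On the max path, $W_t(x)$ is Lipschitz in $t$ for each $x$. By Theorem~\ref{thm:barrier}(b) and \eqref{eq:maxlambda}, its barrier is $D(\pi_0,\pi_1)$. A nondecreasing reparametrization cannot increase the supremum that defines $\Lambda$, so it has the same barrier.

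Conversely, suppose that $\Lambda=D(\pi_0,\pi_1)$. For $t\le t'$,
\[
D(\pi_0,\pi_1)\le D(\pi_0,\pi_{t'})+D(\pi_{t'},\pi_1)\le D(\pi_0,\pi_t)+D(\pi_t,\pi_{t'})+D(\pi_{t'},\pi_1)\le\Lambda ,
\]
so equality holds throughout. By Lemma~\ref{lem:metric}, $\pi_{t'}\in[\pi_0,\pi_1]$ and $\pi_t\in[\pi_0,\pi_{t'}]$. Hence $\theta(t)=\min\{s:\pi^\vee_s=\pi_t\}$ is well defined, and it is nondecreasing by \eqref{eq:initial}.

For the max path, Theorem~\ref{thm:barrier}(a) gives $D(\pi_0,\pi_1)=\Lambda\ge\ell\ge\delta$. For the mixture path, \eqref{eq:B} and \eqref{eq:lambdaB} give $\lambda(t)=B(\pi_t,\pi_1-\pi_0)=r(\pi_0,\pi_1)$, so $D(\pi_0,\pi_1)\le r(\pi_0,\pi_1)<1$. The remaining bound in \eqref{eq:Dbounds} is part of Lemma~\ref{lem:local}. \qed

\section{Proof of Proposition \ref{prop:value}}

We may assume that $D>0$. Put $\eta=D/N<1/N$. For any ladder, \eqref{eq:Dbounds} and the triangle inequality give $\sum_nr(q_n,q_{n+1})\ge D$. The function $r/(1-r)$ is increasing and convex, so Jensen's inequality gives $E_N\ge N\eta/(1-\eta)$. This is the lower bound.

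For the upper bound, let $N\ge4$, write $\pi_t=\pi^\vee_t$, and choose a schedule with $\int_0^{t_n}\lambda=n\eta$. Put
\[
A_t=\{t\pi_1\le(1-t)\pi_0\},\qquad F_t=\pi_0(A_t),\qquad G_t=\pi_1(A_t^c).
\]
Thus $F_t=F(c)$ and $G_t=G(c)$ at $c=(1-t)/t$, and the sets $A_t$ shrink as $t$ grows. By the computation leading to \eqref{eq:maxlambda}, for almost every $t$,
\[
\dot\pi_t=\pi_t\big(\dot W_t-\E_{\pi_t}\dot W_t\big)=\lambda(t)\nu_t,\qquad
\nu_t=\frac{\pi_1\mathbf 1_{A_t^c}}{G_t}-\frac{\pi_0\mathbf 1_{A_t}}{F_t} .
\]
Times with $F_tG_t=0$ have $\lambda(t)=0$ and $\dot\pi_t=0$, and are omitted from the integrals below. Since $B$ is a seminorm in each argument and $B(\pi_t,\dot\pi_t)=\lambda(t)$,
\begin{align*}
r_n&\le\int_{t_n}^{t_{n+1}}B(\pi_{t_n},\dot\pi_t)\dee t
\le\eta+\int_{t_n}^{t_{n+1}}B(\pi_t-\pi_{t_n},\dot\pi_t)\dee t\\
&\le\eta+\iint_{t_n<s<t<t_{n+1}}\lambda(s)\lambda(t)B(\nu_s,\nu_t)\dee s\dee t .
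\end{align*}
We have $\|\nu_t\|=2$. By \eqref{eq:B}, $B(\nu_s,\nu_t)\le4$, and for $s<t$ also
\[
B(\nu_s,\nu_t)\le2\|\nu_s-\nu_t\|\le4\Big(1-\frac{G_s}{G_t}\Big)+4\Big(1-\frac{F_t}{F_s}\Big)\le4\log\frac{G_tF_s}{G_sF_t}.
\]
The double integral of $\lambda(s)\lambda(t)$ equals $\eta^2/2$. Hence $r_n\le\eta+2\eta^2\epsilon_n$, where $\epsilon_0=\epsilon_{N-1}=1$ and
\[
\epsilon_n=\min\Big\{1,\ \log\frac{G_{t_{n+1}}F_{t_n}}{G_{t_n}F_{t_{n+1}}}\Big\}\qquad(1\le n\le N-2).
\]

To bound the sum of the $\epsilon_n$, let $c_n=(1-t_n)/t_n$. With $M$ as in Appendix~\ref{app:local}, we have $F/M^2=(-1/M)'$ and $G/M^2=(c/M)'$ almost everywhere, and each has integral one over $(0,\infty)$. Since $F$ is nondecreasing and $G$ is nonincreasing,
\[
\eta=\int_{c_1}^\infty\frac{FG}{M^2}\dee c\le G_{t_1},\qquad
\eta=\int_0^{c_{N-1}}\frac{FG}{M^2}\dee c\le F_{t_{N-1}} .
\]
So the logarithms defining the $\epsilon_n$ are finite, and telescoping gives $\sum_n\epsilon_n\le2+2\log(1/\eta)$.

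Finally, $\eta+2\eta^2\le3/8$, and the derivative of $r/(1-r)$ is less than $3$ on $[0,3/8]$. Therefore
\[
\sum_{n=0}^{N-1}\frac{r_n}{1-r_n}\le\frac{N\eta}{1-\eta}+6\eta^2\sum_{n=0}^{N-1}\epsilon_n\le\frac{D}{1-D/N}+12\eta^2\log(e/\eta).
\]
The function $\eta^2\log(e/\eta)$ is increasing on $(0,1]$ and $\eta<1/N$, which gives the upper bound. \qed

\end{document}
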